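# PROJECTION METHODS FOR QUASI-VARIATIONAL INEQUALITIES AND THE ESSENTIAL ANGLE OF A BOUNDED CONVEX SET

Claude

*Autonomous unpublished manuscript*

**Abstract-** We study the general mixed multivalued nonlinear quasi-variational inequality with constraint $K(u)=m(u)+K$, where $K$ is a bounded closed convex set in a Hilbert space. Salahuddin's theorem rests on the inequality $2a+\theta<1$ between two constants of the data. We attach to $K$ an essential angle $\omega(K)\in[0,\pi/2]$ and require instead that $a<1$, $\theta<1$ and $\arcsin a+\arcsin\theta+\omega(K)<\pi$. If the multivalued mappings have compact values and the resulting operator has convex values, then the solution set is nonempty and compact, and the iterates of a projection algorithm approach it in norm. In infinite dimensions the threshold is exact: above it, compactness can fail for every such $K$, and existence can fail for every ellipsoid. For sublevel sets of smooth strongly convex functions, under a corresponding angle condition, an explicit iteration with a small step converges strongly for arbitrary closed bounded values.

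**Key words -** Multivalued quasi-variational inequality, Moving set, Essential angle, Projection method, Strong convergence, Sharp threshold.

## 1. INTRODUCTION

Quasi-variational inequalities describe equilibria whose constraints depend on the unknown, see [2]. In infinite dimensions, and without an order structure, existence is usually derived from compactness in the motion of the constraint set, as in [10], or from smallness of that motion.

For an operator which is $\xi$-strongly monotone and $\eta$-Lipschitz, and a set $m(u)+K$ with $m$ $p$-Lipschitz, Nesterov and Scrimali [14] improved the condition of Noor and Oettli [15] to $p<\xi/\eta$. Wachsmuth [19] obtained $p<2\sqrt{\xi\eta}/(\xi+\eta)$ for gradients, and showed that both bounds are sharp for unique solvability when $K$ is arbitrary. The recent moving-set analysis in [7] also works in a range of unique solvability, while [11] avoids smallness when the motion is tied to the operator. Salahuddin [16] treated a general multivalued problem by a contraction argument.

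The smallness conditions take no account of the shape of $K$. In this paper we introduce an invariant $\omega(K)$ which measures how far they can be exceeded for a given bounded set. The bounds of [14] and [19] correspond to the worst value $\omega(K)=\pi/2$. Every smaller value gives a larger range of existence, and $\omega(K)=0$ allows every $p<1$. Neither $K$ nor $m$ has to be compact.

Let $H$ be a real Hilbert space, $K\subset H$ a nonempty closed convex set, and $CB(H)$ the family of nonempty closed bounded subsets of $H$ with the Hausdorff metric. We are given $A,f,g,m:H\to H$, $M,T:H\to CB(H)$, $N:H\times H\to H$ and $\rho>0$. The form $b:H\times H\to\mathbb R$ is linear in its first argument, convex in its second, and satisfies $|b(u,v)|\le\upsilon\|u\|\|v\|$. The problem of [16] is to find $u\in H$, $x\in M(u)$, $y\in T(u)$ with $g(u)\in K(u)=m(u)+K$ and

$$\langle A(g(u))-A(f(u))+\rho N(x,y),\,v-g(u)\rangle+\rho b(u,v)-\rho b(u,g(u))\ge0\quad\text{for all }v\in K(u).\tag{1.1}$$

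The formulation in [16] has $u\in K$, but its existence proof works with $u\in H$, as we do.

The choice $g=I$, $A=0$, $b=0$, $M(u)=\{u\}$, $T(u)=\{0\}$, $N(x,y)=F(x)$ gives the classical problem

$$u\in m(u)+K,\qquad\langle F(u),v-u\rangle\ge0\quad\text{for all }v\in m(u)+K.\tag{1.2}$$

We write $\mathcal N_K(z)=\{\nu:\langle\nu,v-z\rangle\le0\text{ for all }v\in K\}$ for $z\in K$, and $\mathcal N_K(z)=\emptyset$ otherwise. Three known results will be used.

**Lemma 1.1 [12]-** The projection $\mathrm{Proj}_K$ is nonexpansive, and $z=\mathrm{Proj}_K(v)$ if and only if $v-z\in\mathcal N_K(z)$. If $F:H\to H$ is strongly monotone and Lipschitz, then exactly one $u$ satisfies $-F(u)\in\mathcal N_K(u)$.

**Lemma 1.2 [8]-** A multivalued self-mapping of a nonempty compact convex subset of $\mathbb R^d$, with closed graph and nonempty convex values, has a fixed point.

**Lemma 1.3 [18]-** A Lipschitz mapping from a subset of $H$ into $H$ extends to $H$ with the same Lipschitz constant.

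**Lemma 1.4-** There is a linear operator $B$ with $\|B\|\le\upsilon$ and $b(u,v)=\langle Bu,v\rangle$. Put

$$G=g-m,\qquad E(u,x,y)=A(g(u))-A(f(u))+\rho N(x,y)+\rho Bu.$$

A triple with $x\in M(u)$, $y\in T(u)$ solves (1.1) if and only if $-E(u,x,y)\in\mathcal N_K(G(u))$.

**Proof-** Both $b(u,\cdot)$ and $-b(u,\cdot)=b(-u,\cdot)$ are convex, and $b(u,0)=0$. Hence $b$ is a bounded bilinear form. Now write $v=m(u)+v'$ with $v'\in K$ in (1.1). ∎

We set $\mathcal E(u)=\{E(u,x,y):x\in M(u),\ y\in T(u)\}$. Our hypotheses are expressed through the following notions.

**Definition 1.1-** The *essential angle* $\omega(\Gamma)$ of $\Gamma:H\to2^H$ is the least $\omega\in[0,\pi]$ such that

$$\liminf_{n\to\infty}\big[\langle u_n-u,w_n-w\rangle-\cos\omega\,\|u_n-u\|\,\|w_n-w\|\big]\ge0\tag{1.3}$$

whenever $w_n\in\Gamma(u_n)$, $u_n\rightharpoonup u$ and $w_n\rightharpoonup w$. The essential angle of the set $K$ is $\omega(K)=\omega(\mathcal N_K)$.

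**Definition 1.2 (cf. [4])-** The mapping $\Gamma$ is of *class $(S)_+$* if, for all such sequences, $\limsup\langle u_n-u,w_n-w\rangle\le0$ implies $u_n\to u$.

Definition 1.1 is a version, modulo compact perturbations, of Gustafson's angle of an operator [6]. Sums of ordinary operator angles are also used to prove stability of feedback loops [5].

It suffices to verify either definition along some subsequence of each given sequence. Thus both notions are unchanged when $\Gamma$ is multiplied by a positive number or a compact mapping is added to it. Also $\omega(\Gamma^{-1})=\omega(\Gamma)$.

If $\Gamma$ is monotone or of class $(S)_+$, then $\omega(\Gamma)\le\pi/2$. Indeed, suppose that $\langle u_n-u,w_n-w\rangle\to\ell<0$. This is incompatible with $u_n\to u$, and it gives $\lim_n\lim_j\langle u_n-u_j,w_n-w_j\rangle=2\ell<0$. In particular, $0\le\omega(K)\le\pi/2$.

**Definition 1.3 [16]-** The data satisfy *condition (L)* if:

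1. $g$ is $\delta$-strongly monotone and $\beta$-Lipschitz;
2. $A,f,m,M,T$ are Lipschitz with constants $\alpha,\gamma,p,\varepsilon,\chi$, respectively;
3. $N$ is $\eta$-Lipschitz in its first argument and $\sigma$-Lipschitz in its second;
4. $\langle N(x,y)-N(x',y),u-u'\rangle\ge\xi\|u-u'\|^2$ for $x\in M(u)$, $x'\in M(u')$, $y\in H$.

Lipschitz constants may be zero. For $s\ge1$ put

$$a=\sqrt{1-2\delta+\beta^2}+p,\qquad\theta_s=\sqrt{1-2\rho\xi+s^2\rho^2\eta^2\varepsilon^2}+\rho(\upsilon+s\sigma\chi)+\alpha(\beta+\gamma),$$

and let $\theta$ be the value of $\theta_s$ at $s=1$. The numerical assumptions of [16, Theorem 2.1] serve to obtain $2a+\theta<1$. This inequality forces $\arcsin a+\arcsin\theta<\pi/2$.

**Lemma 1.5 (cf. [16])-** Under (L), the mapping $I-G$ is $a$-Lipschitz. Let $x\in M(u)$, $x'\in M(u')$, $y\in T(u)$, $y'\in T(u')$ satisfy

$$\|x-x'\|\le s\varepsilon\|u-u'\|,\qquad\|y-y'\|\le s\chi\|u-u'\|.\tag{1.4}$$

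Then $w=E(u,x,y)$ and $w'=E(u',x',y')$ satisfy

$$\|u-u'-(w-w')\|\le\theta_s\|u-u'\|.\tag{1.5}$$

Given $u,u',x,y$, such $x',y'$ exist if $s>1$. They also exist for $s=1$ if $M$ and $T$ have compact values.

**Proof-** Expanding squares gives

$$\|u-u'-(g(u)-g(u'))\|^2\le(1-2\delta+\beta^2)\|u-u'\|^2,$$
$$\|u-u'-\rho(N(x,y)-N(x',y))\|^2\le(1-2\rho\xi+s^2\rho^2\eta^2\varepsilon^2)\|u-u'\|^2.$$

The remaining terms are estimated by their Lipschitz constants. The existence of $x',y'$ follows from the definition of the Hausdorff metric. ∎

**Lemma 1.6-** Let $\Gamma$ have nonempty compact values and let $0\le k<1$. Suppose that for all $u,u'\in H$ and $w\in\Gamma(u)$ there is $w'\in\Gamma(u')$ with $\|u-u'-(w-w')\|\le k\|u-u'\|$. Then $\Gamma$ is of class $(S)_+$ and $\omega(\Gamma)\le\arcsin k$.

**Proof-** Take sequences as in Definition 1.1, and choose $w_n'\in\Gamma(u)$ with $\|u_n-u-(w_n-w_n')\|\le k\|u_n-u\|$. Along a subsequence, $w_n'\to w'$. Since $u_n-u-(w_n-w)\rightharpoonup0$,

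$$\|u_n-u-(w_n-w)\|^2+\|w-w'\|^2\le k^2\|u_n-u\|^2+o(1).$$

Therefore

$$2\langle u_n-u,w_n-w\rangle\ge(1-k^2)\|u_n-u\|^2+\|w_n-w\|^2+o(1).$$

This gives $(S)_+$. By the arithmetic-geometric mean inequality, it also gives (1.3) with $\cos\omega=\sqrt{1-k^2}$. ∎

**Lemma 1.7-** The following hold for nonempty closed convex sets.

(i) If $K$ is compact, then $\omega(K)=0$.

(ii) The number $\max\{\omega(K_1),\omega(K_2)\}$ is an upper bound for $\omega(K_1+K_2)$ if both sets are bounded, and for $\omega(K_1\cap K_2)$ if $K_1$ meets the interior of $K_2$.

(iii) Let $K=\{h\le0\}$, where $h$ is convex and differentiable, $\inf h<0$, and $\nabla h$ is bounded on bounded sets. Then $\omega(K)\le\omega(\nabla h)$.

(iv) Let $\dim H=\infty$ and let $K=\{z:\langle Sz,z\rangle\le1\}$ be an ellipsoid, that is, $S$ is bounded, self-adjoint, positive and invertible. If $\mu_-$ and $\mu_+$ are the least and greatest points of the essential spectrum of $S$, then

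$$\omega(K)=\omega(S)=\arcsin\frac{\mu_+-\mu_-}{\mu_++\mu_-}.$$

**Proof-** Let $\nu_n\in\mathcal N_K(z_n)$, $z_n\rightharpoonup z$ and $\nu_n\rightharpoonup\nu$, where $K$ is the set in question. In (i), $z_n\to z$, and the claim follows.

(ii) If $\cos\omega\ge0$, the expression $\langle d,e\rangle-\cos\omega\|d\|\|e\|$ is superadditive in each variable. For the sum, write $z_n=z_n^1+z_n^2$ with $z_n^i\in K_i$. Then $\nu_n\in\mathcal N_{K_i}(z_n^i)$. Pass to weakly convergent subsequences and add the two inequalities (1.3).

For the intersection, the sum rule [3] gives $\nu_n=\nu_n^1+\nu_n^2$ with $\nu_n^i\in\mathcal N_{K_i}(z_n)$. If $K_2$ contains the ball of radius $t>0$ about $\bar z\in K_1$, then

$$t\|\nu_n^2\|\le\langle\nu_n^2,z_n-\bar z\rangle\le\langle\nu_n,z_n-\bar z\rangle.$$

So both summands are bounded, and we conclude in the same way.

(iii) The multiplier rule [3] gives $\nu_n=\lambda_n\nabla h(z_n)$ with $\lambda_n\ge0$ and $\lambda_nh(z_n)=0$. If $h(\bar z)<0$, then $\lambda_n|h(\bar z)|\le\langle\nu_n,z_n-\bar z\rangle$. Along a subsequence, therefore, $\lambda_n\to\lambda$ and $\nabla h(z_n)\rightharpoonup v$. Hence $\nu_n-\nu=\lambda(\nabla h(z_n)-v)+o(1)$, which proves the claim.

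(iv) Put $k=(\mu_+-\mu_-)/(\mu_++\mu_-)$. By the spectral theorem, $I-2S/(\mu_++\mu_-)$ is the sum of a compact operator and an operator of norm at most $k$. Part (iii) and Lemma 1.6 give $\omega(K)\le\omega(S)\le\arcsin k$.

Conversely, take an orthonormal system $\{e_n,e_n'\}$ with $(S-\mu_-)e_n\to0$ and $(S-\mu_+)e_n'\to0$. Let $z_n$ be the positive multiple of $\sqrt{\mu_+}\,e_n+\sqrt{\mu_-}\,e_n'$ on the boundary of $K$. Then $z_n$ and $Sz_n\in\mathcal N_K(z_n)$ are weakly null, and their norms have positive limits. The cosine of their angle tends to $2\sqrt{\mu_+\mu_-}/(\mu_++\mu_-)=\sqrt{1-k^2}$. ∎

Thus $\omega(K)=0$ for a ball, for the sum of a ball and a compact convex set, and for a finite intersection of such sets and half-spaces with a common interior point. Another example is

$$K=\Big\{v\in H_0^1(\Omega):\int_\Omega(|\nabla v|^2+v^4)\le1\Big\},$$

where $\Omega\subset\mathbb R^3$ is bounded and the norm is $\|\nabla v\|_{L^2}$. Here the quartic term has a compact gradient.

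## 2. MAIN RESULT

We first give a projection algorithm for general bounded $K$ and prove existence and convergence. We then give an explicit iteration for smooth strongly convex sets, and finally show that both thresholds are sharp.

**Algorithm 2.1-** Start from a finite-dimensional subspace $H_0$. Given $H_n$, let $Q_n$ be the orthogonal projection onto it. Find $u_n\in H_n$, $x_n\in M(u_n)$, $y_n\in T(u_n)$ such that, with $w_n=E(u_n,x_n,y_n)$,

$$Q_nG(u_n)=\mathrm{Proj}_{Q_nK}\,[\,Q_nG(u_n)-Q_nw_n\,].\tag{2.1}$$

Choose $z_n\in K$ with $Q_nz_n=Q_nG(u_n)$, and set $H_{n+1}=H_n+\mathrm{span}\{G(u_n),w_n,z_n\}$.

**Theorem 2.1-** Let $K$ be bounded. Let $A,f,g,m,N,M,T$ be continuous and bounded on bounded sets. Suppose that $M(u)$ and $T(u)$ are compact and $\mathcal E(u)$ is convex for each $u$. Suppose also that $G$ and $\mathcal E$ are of class $(S)_+$, that $\langle G(u),u\rangle/\|u\|\to\infty$ as $\|u\|\to\infty$, and that

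$$\omega(G)+\omega(\mathcal E)+\omega(K)<\pi.\tag{2.2}$$

Then:

(i) The set of solutions $(u,x,y)$ of (1.1) is nonempty and compact.

(ii) Algorithm 2.1 is well defined, and every subsequence of $\{(u_n,x_n,y_n)\}$ has a further subsequence converging strongly to a solution. Hence the distance to the solution set tends to zero, and the whole sequence converges if the solution is unique.

(iii) The same convergence holds for any triples with $x_n\in M(u_n)$, $y_n\in T(u_n)$ and $G(u_n)-\mathrm{Proj}_K[G(u_n)-E(u_n,x_n,y_n)]\to0$.

**Proof-** We follow the Galerkin pattern for mappings of class $(S)_+$ [4], with compactness supplied by (2.2).

*Step 1: solvability of (2.1).* Put $r=\sup_{z\in K}\|z\|$, and choose $R>0$ with $\langle G(u),u\rangle>r\|u\|$ for $\|u\|\ge R$. The set $Q_nK$ is compact and convex, because $K$ is weakly compact. Let $D$ be the closed ball of radius $R$ about $0$ in $H_n$, and let $W$ be a closed ball of $H_n$ containing $Q_n\mathcal E(D)$. On $D\times Q_nK\times W$ consider

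$$(u,v,e)\mapsto\{\mathrm{Proj}_D(u-Q_nG(u)+v)\}\times\{\mathrm{Proj}_{Q_nK}(v-e)\}\times Q_n\mathcal E(u).$$

The values are convex. The graph is closed, since $M$ and $T$ are continuous with compact values. By Lemma 1.2 there is a fixed point $(u,v,e)$.

At this point $v-Q_nG(u)$ is normal to $D$ at $u$, so $\langle G(u),u\rangle\le\langle v,u\rangle\le r\|u\|$. Hence $\|u\|<R$ and $v=Q_nG(u)$. The other two components now give (2.1).

*Step 2: a common setting for (ii) and (iii).* In (ii), put $\nu_n=-Q_nw_n$. For $v\in K$, (2.1) gives $\langle\nu_n,v-z_n\rangle=\langle\nu_n,Q_nv-Q_nz_n\rangle\le0$. Let $H_\infty$ be the closure of $\bigcup H_n$.

In (iii), put $Q_n=I$, $H_\infty=H$, $w_n=E(u_n,x_n,y_n)$, $z_n=\mathrm{Proj}_K[G(u_n)-w_n]$ and $\nu_n=G(u_n)-w_n-z_n$.

In both cases $u_n,G(u_n),w_n,z_n\in H_\infty$, the projections $Q_n$ converge pointwise to the identity on $H_\infty$, and

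$$Q_nu_n=u_n,\qquad\nu_n\in\mathcal N_K(z_n),\qquad Q_n(G(u_n)-z_n)\to0,\qquad\nu_n+Q_nw_n\to0.\tag{2.3}$$

It follows that $\langle G(u_n),u_n\rangle\le(r+o(1))\|u_n\|$, so all these sequences are bounded.

From any subsequence extract one with $u_n\rightharpoonup u$, $w_n\rightharpoonup w$ and $z_n\rightharpoonup z\in K$. For every bounded sequence $v_n$ in $H_\infty$ we have $v_n-Q_nv_n\rightharpoonup0$. Thus (2.3) gives $G(u_n)\rightharpoonup z$ and $\nu_n\rightharpoonup-w$.

*Step 3: strong convergence.* Suppose that $\|u_n-u\|$ is bounded away from zero along a further subsequence. Put

$$\tilde u_n=Q_n(u_n-u),\qquad\tilde w_n=Q_n(w_n-w),\qquad\tilde z_n=Q_n(z_n-z).$$

By (2.3),

$$\tilde u_n=u_n-u+o(1),\qquad-\tilde w_n=\nu_n+w+o(1),\qquad\tilde z_n=Q_n(G(u_n)-z)+o(1).$$

Since $Q_n$ is an orthogonal projection, we obtain

$$\begin{aligned}
\langle\tilde u_n,\tilde w_n\rangle&=\langle u_n-u,\,w_n-w\rangle+o(1),\\
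\langle\tilde u_n,\tilde z_n\rangle&=\langle u_n-u,\,G(u_n)-z\rangle+o(1),\\
\langle\tilde z_n,-\tilde w_n\rangle&=\langle z_n-z,\,\nu_n+w\rangle+o(1).
\end{aligned}\tag{2.4}$$

By $(S)_+$, the first two right-hand sides have positive lower limits. So $\|\tilde u_n\|$, $\|\tilde w_n\|$ and $\|\tilde z_n\|$ are eventually bounded away from zero.

Apply (1.3) for $\mathcal E$, $G$ and $\mathcal N_K$ to the three right-hand sides of (2.4). The three cosines are nonnegative and $Q_n$ does not increase norms. Hence

$$\angle(\tilde w_n,\tilde u_n)\le\omega(\mathcal E)+o(1),\qquad\angle(\tilde u_n,\tilde z_n)\le\omega(G)+o(1),\qquad\angle(\tilde z_n,-\tilde w_n)\le\omega(K)+o(1).$$

The triangle inequality on the unit sphere yields

$$\pi=\angle(\tilde w_n,-\tilde w_n)\le\omega(\mathcal E)+\omega(G)+\omega(K)+o(1),$$

contrary to (2.2). Therefore $u_n\to u$.

*Step 4: the limit.* By continuity, $G(u)=z$. The distances from $x_n$ to the compact set $M(u)$ and from $y_n$ to the compact set $T(u)$ tend to zero. So, along a subsequence, $x_n\to x\in M(u)$ and $y_n\to y\in T(u)$. Then $w_n\to w=E(u,x,y)$ and $\nu_n\to-w$ strongly.

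Passing to the limit in $\langle\nu_n,v-z_n\rangle\le0$ gives $-w\in\mathcal N_K(G(u))$. By Lemma 1.4, $(u,x,y)$ is a solution. This proves (ii), (iii) and existence. Compactness follows from (iii) applied to a sequence of solutions. ∎

**Corollary 2.1-** Assume (L). Let $K$ be bounded, let $M$ and $T$ have compact values, and let $\mathcal E$ have convex values. The conclusions of Theorem 2.1 hold if

$$a<1,\qquad\theta<1,\qquad\arcsin a+\arcsin\theta+\omega(K)<\pi.\tag{2.5}$$

In particular, consider (1.2) with $K$ bounded, $F$ $\xi$-strongly monotone and $\eta$-Lipschitz, and $m$ $p$-Lipschitz. The conclusions hold if

$$p<1,\qquad\arcsin p<\arcsin\frac\xi\eta+\Big(\frac\pi2-\omega(K)\Big).\tag{2.6}$$

If $F$ is a gradient, $\xi/\eta$ may be replaced by $2\sqrt{\xi\eta}/(\xi+\eta)$.

**Proof-** Lemmas 1.5 and 1.6 show that $G$ and $\mathcal E$ are of class $(S)_+$, with $\omega(G)\le\arcsin a$ and $\omega(\mathcal E)\le\arcsin\theta$. The mapping $G$ is $(1-a)$-strongly monotone, hence coercive.

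For (1.2) take $\rho=\xi/\eta^2$. Then $a=p$ and $\arcsin\theta=\pi/2-\arcsin(\xi/\eta)$. If $F$ is a gradient, then $I-2F/(\xi+\eta)$ has Lipschitz constant $(\eta-\xi)/(\eta+\xi)$, by [19, Lemma 3.4], and we apply Lemma 1.6 with this constant. ∎

For example, if $\eta=100\xi$, the condition of [14] is $p<0.01$. Condition (2.6) admits $p=0.87$ for an ellipsoid with $\mu_+=3\mu_-$, and every $p<1$ when $\omega(K)=0$.

Each step of Algorithm 2.1 requires the solution of a finite-dimensional problem. When $K=\{h\le0\}$ with $h$ smooth and strongly convex, there is an explicit scheme which needs neither convex nor compact values. It replaces the projection in the iteration of [16] by a step with a slowly varying multiplier, in the manner of Arrow, Hurwicz and Uzawa [1]. The selections follow Nadler [13].

**Algorithm 2.2-** Fix $s>1$ and $\Lambda,\tau>0$. Take $u_0,z_0\in H$, $x_0\in M(u_0)$, $y_0\in T(u_0)$ and $\lambda_0\in[0,\Lambda]$. With $w_n=E(u_n,x_n,y_n)$, compute

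$$\begin{aligned}
z_{n+1}&=\frac{G(u_n)-w_n+\lambda_n(z_n-\nabla h(z_n))}{1+\lambda_n},\\
u_{n+1}&=u_n-g(u_n)+m(u_n)+z_{n+1},\\
\lambda_{n+1}&=\mathrm{Proj}_{[0,\Lambda]}(\lambda_n+\tau h(z_n)).
\end{aligned}$$

Choose $x_{n+1}\in M(u_{n+1})$ and $y_{n+1}\in T(u_{n+1})$ so that consecutive triples satisfy (1.4).

**Theorem 2.2-** Assume (L), with $M,T:H\to CB(H)$. Let $K=\{h\le0\}$, where $h$ is differentiable, $\inf h<0$, and $I-\nabla h$ is $k$-Lipschitz. Suppose that $a,\theta,k<1$ and

$$\arcsin a+\arcsin\theta+\arcsin k<\pi.\tag{2.7}$$

Fix $s>1$ so that these inequalities hold with $\theta_s$ in place of $\theta$. Then for every sufficiently large $\Lambda$ and every starting point there is $\tau_0>0$ with the following property. For $0<\tau\le\tau_0$, the sequences $\{u_n\},\{x_n\},\{y_n\}$ of Algorithm 2.2 converge strongly, and their limits solve (1.1).

**Proof-** We write $\theta$ for $\theta_s$.

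*Step 1: choice of $\Lambda$.* The function $h$ is $(1-k)$-strongly convex. Let $\bar z$ be its minimizer, so that $h(\bar z)<0$. Since $a<1$ and $\mathcal E$ has linear growth, there is $C_0$ with $\|w\|\le C_0(1+\|G(u)-\bar z\|)$ for all $w\in\mathcal E(u)$. If

$$z=G(u),\qquad w\in\mathcal E(u),\qquad w+\lambda\nabla h(z)=0,\tag{2.8}$$

then $\lambda(1-k)\|z-\bar z\|\le C_0(1+\|z-\bar z\|)$. Hence, for all large $\Lambda$, (2.8) with $\lambda=\Lambda$ implies $h(z)<0$. Fix such a $\Lambda$.

*Step 2: contraction for a fixed multiplier.* Let $\Phi_\lambda(u,z,w)=(u^+,z^+)$ be given by the first two formulas of the algorithm. Equivalently,

$$u^+-z^+=u-G(u),\qquad u^++\lambda z^+=u-w+\lambda(z-\nabla h(z)).\tag{2.9}$$

Put $\|(u,z)\|_\lambda^2=\|u\|^2+\lambda\|z\|^2$. Take two triples $(u,z,w)$, $(u',z',w')$ satisfying (1.5). Denote differences by $\Delta$, and put $U=\|\Delta u\|$, $V=\sqrt\lambda\,\|\Delta z\|$. By (2.9),

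$$(1+\lambda)\|\Delta\Phi_\lambda\|_\lambda^2=\lambda\|\Delta u^+-\Delta z^+\|^2+\|\Delta u^++\lambda\Delta z^+\|^2\le\lambda a^2U^2+(\theta U+\sqrt\lambda\,kV)^2.$$

Write $c_t=\sqrt{1-t^2}$. Subtracting the right-hand side from $(1+\lambda)(U^2+V^2)$ leaves the quadratic form

$$(c_\theta^2+\lambda c_a^2)U^2-2\sqrt\lambda\,\theta k\,UV+(1+\lambda c_k^2)V^2.$$

Its determinant is

$$(c_\theta-\lambda c_ac_k)^2+\lambda\big[(c_a+c_\theta c_k)^2-\theta^2k^2\big].$$

By (2.7),

$$c_a+c_\theta c_k-\theta k=\cos(\arcsin a)+\cos(\arcsin\theta+\arcsin k)>0.$$

So the form is positive definite for every $\lambda\ge0$. By compactness of $[0,\Lambda]$, there is $\kappa_0\in(0,1)$ with $\|\Delta\Phi_\lambda\|_\lambda\le\kappa_0\|(\Delta u,\Delta z)\|_\lambda$ on this interval.

The first equation in (2.9) then gives $\|\Delta z^+\|\le2\|(\Delta u,\Delta z)\|_\lambda$. Choose $r>0$ with $\kappa=(\kappa_0^2+8r)^{1/2}<1$. We obtain

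$$\|\Delta\Phi_\lambda\|_{\lambda+2r}\le\kappa\|(\Delta u,\Delta z)\|_\lambda\qquad(0\le\lambda\le\Lambda).\tag{2.10}$$

*Step 3: boundedness.* Put $X_n=(u_n,z_n)$ and $|\cdot|_n=\|\cdot\|_{\lambda_n+r}$. These norms are uniformly equivalent to the product norm. By Lemma 1.5 we can compare $(u_n,z_n,w_n)$ with a triple $(0,0,w')$, where $w'$ lies in the bounded set $\mathcal E(0)$. Whenever $|\lambda_{n+1}-\lambda_n|\le r$, (2.10) gives

$$|X_{n+1}|_{n+1}\le\kappa|X_n|_n+C_1,$$

with $C_1$ independent of $n$ and $\tau$.

Put $R=\max\{|X_0|_0,\,C_1/(1-\kappa)\}$, and take $\tau$ so small that $\tau|h(z)|\le r$ for $\|z\|\le R/\sqrt r$. By induction, $|X_n|_n\le R$ and $|\lambda_{n+1}-\lambda_n|\le r$ for all $n$.

*Step 4: finite length.* Put $d_n=|X_{n+1}-X_n|_n$ and $h_n=h(z_n)$. On bounded sets, $h$ is Lipschitz and $\Phi_\lambda$ is Lipschitz in $\lambda$. Hence (2.10) gives $L>0$, independent of $n$ and $\tau$, with

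$$d_{n+1}\le\kappa d_n+L|\lambda_{n+1}-\lambda_n|,\qquad|\lambda_{n+1}-\lambda_n|\le\tau|h_n|,\qquad|h_{n+1}-h_n|\le Ld_n.\tag{2.11}$$

Let $C=2L/(1-\kappa)$ and $\kappa'=(1+\kappa)/2$. Require also $\tau\le C^{-2}$, so that $\kappa+CL\tau\le\kappa'$.

Suppose that $|h_n|>Cd_n$ for some $n$. By (2.11), $h_{n+1}$ has the sign of $h_n$, and

$$|h_{n+1}|>\kappa'|h_n|\ge Cd_{n+1}.$$

By induction the sign never changes again, so $\{\lambda_n\}$ is eventually monotone. Otherwise $|h_n|\le Cd_n$ for all $n$, and (2.11) gives $d_{n+1}\le\kappa'd_n$. In both cases $\sum|\lambda_{n+1}-\lambda_n|<\infty$, and then $\sum d_n<\infty$ by (2.11).

Together with (1.4), this shows that $(u_n,z_n,x_n,y_n,\lambda_n)$ converges strongly to some $(u,z,x,y,\lambda)$. The values of $M$ and $T$ are closed, so $x\in M(u)$ and $y\in T(u)$. In the limit, (2.9) becomes (2.8) with $w=E(u,x,y)$, and $\lambda=\mathrm{Proj}_{[0,\Lambda]}(\lambda+\tau h(z))$.

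If $\lambda=\Lambda$, then $h(z)\ge0$, contrary to Step 1. Hence $h(z)\le0$ and $\lambda h(z)=0$. Thus $-w=\lambda\nabla h(z)\in\mathcal N_K(G(u))$, and Lemma 1.4 applies. ∎

The constant $\pi$ cannot be increased, even for the classical problem with a linear operator.

**Theorem 2.3-** Let $\dim H=\infty$, let $K$ be bounded, and let $a,\theta\in(0,1)$. Call a pair $(F,m)$ admissible if $m$ is $a$-Lipschitz and $F$ is linear, $(1-\theta^2)$-strongly monotone and $\sqrt{1-\theta^2}$-Lipschitz. For such a pair, (1.2) satisfies (L) with $\rho=1$ and the given $a,\theta$.

(i) If $\arcsin a+\arcsin\theta+\omega(K)>\pi$, then for some admissible pair (1.2) has a sequence of solutions with no strongly convergent subsequence.

(ii) Suppose that the support function $s_K(\nu)=\sup_{z\in K}\langle\nu,z\rangle$ is of class $C^2$ near some $\bar\nu\ne0$, with Hessian $P$ at $\bar\nu$. If $\arcsin a+\arcsin\theta+\omega(P)>\pi$, then for some admissible pair (1.2) has no solution.

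(iii) If $K$ is an ellipsoid and $\arcsin a+\arcsin\theta+\omega(K)>\pi$, then for some admissible pair (1.2) has no solution.

**Proof-** Put $\varphi=\arcsin a$ and $\psi=\arcsin\theta$.

(i) Inequality (1.3) fails for $\mathcal N_K$ with the angle $\pi-\varphi-\psi>0$. So there are $z_n\rightharpoonup z$ and $\nu_n\rightharpoonup\nu$, with $\nu_n\in\mathcal N_K(z_n)$, such that

$$\|z_n-z\|\to r_1>0,\qquad\|\nu_n-\nu\|\to r_2>0,\qquad\angle(z_n-z,\nu_n-\nu)\to\omega'\in(\pi-\varphi-\psi,\ \pi/2].$$

Put $\zeta=\pi-\omega'-\psi\in(0,\varphi)$. Multiplying all $\nu_n$ by one positive number, we arrange that $r_2=r_1\cos\psi/\cos\zeta$.

The two differences are weakly null and their limiting Gram matrix is nonsingular. Passing to a subsequence and orthonormalizing, we obtain an orthonormal system $\{e_n,e_n'\}$ with

$$z_n-z=r_1e_n+o(1),\qquad\nu_n-\nu=r_2(\cos\omega'\,e_n-\sin\omega'\,e_n')+o(1).$$

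After every second pair is discarded, the system has an infinite-dimensional orthogonal complement. Hence there is an orthogonal operator $J$ on $H$ with $J^2=-I$ and $Je_n=e_n'$. Define

$$F=\cos\psi\,(\cos\psi\,I+\sin\psi\,J).$$

Then $\langle Fv,v\rangle=\cos^2\psi\,\|v\|^2$ and $\|Fv\|=\cos\psi\,\|v\|$, as required.

Put $u_n=-F^{-1}\nu_n$ and $u=-F^{-1}\nu$. In each plane $\mathrm{span}\{e_n,e_n'\}$, the operator $-F^{-1}$ rotates by $\pi-\psi$ and divides lengths by $\cos\psi$. Therefore

$$u_n-u=r_1(e_n+\tan\zeta\,e_n')+o(1),\qquad(u_n-z_n)-(u-z)=r_1\tan\zeta\,e_n'+o(1).\tag{2.12}$$

As $n,j\to\infty$ with $n\ne j$, it follows that $\|u_n-u_j\|\to\sqrt2\,r_1/\cos\zeta$ and

$$\frac{\|(u_n-z_n)-(u_j-z_j)\|}{\|u_n-u_j\|}\to\sin\zeta<a.$$

By Lemma 1.3 there is an $a$-Lipschitz $m:H\to H$ with $m(u_n)=u_n-z_n$ for all large $n$. These $u_n$ solve (1.2), and no subsequence of them converges.

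(ii) The operator $P$ is monotone. As in (i), choose $\nu_n\rightharpoonup0$ and $z_n=P\nu_n$ with positive limiting norms and limiting angle $\omega'\in(\pi-\varphi-\psi,\pi/2]$. Replacing $\bar\nu,\nu_n$ by $t\bar\nu,t\nu_n$ with $t>0$ replaces $P$ by $P/t$ and leaves $z_n$ unchanged. We may therefore normalize $r_2$ and construct $F$ and $u_n$ as before. Then (2.12) holds with $u=z=0$.

For $c\in H$, let $Y(c)$ be the unique solution $v$ of $-Fv\in\mathcal N_{c+K}(v)$, given by Lemma 1.1. This inclusion is equivalent to $v-c\in\partial s_K(-Fv)$. Thus, for $v$ near $\bar v=-F^{-1}\bar\nu$,

$$Y(\Psi(v))=v,\qquad\text{where }\Psi(v)=v-\nabla s_K(-Fv).$$

The derivative $\Psi'(\bar v)=(F^{-1}+P)F$ is invertible, because $F^{-1}+P$ is strongly monotone. By the inverse function theorem, $Y$ is of class $C^1$ near $\bar c=\Psi(\bar v)$. Since $\Psi'(\bar v)u_n=u_n-z_n$, (2.12) gives

$$Y'(\bar c)e_n'=e_n'+\cot\zeta\,e_n+o(1).$$

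The leading terms are mutually orthogonal and have length $1/\sin\zeta>1/a$. Fix $\ell$ with $1/a<\ell<1/\sin\zeta$, and pass to a subsequence for which the sum of the squared errors is less than $(1/\sin\zeta-\ell)^2$. On the closed span $Z$ of the remaining $e_n'$, the operator $Y'(\bar c)$ is then bounded below by a constant greater than $\ell$. By continuity of $Y'$, there is a closed ball $D$ of $\bar c+Z$ on which

$$\|Y(c)-Y(c')\|\ge\ell\|c-c'\|.\tag{2.13}$$

For $0<t\le1$, the mapping $c\mapsto(t(1-\|c\|),c_1,c_2,\dots)$, a variant of Kakutani's example [9], sends the unit ball of $\ell^2$ into itself. It is $\sqrt{1+t^2}$-Lipschitz and has no fixed point. Since $a\ell>1$, it provides an $a\ell$-Lipschitz mapping $\Theta:D\to D$ without fixed points.

By (2.13), the rule $m(Y(c))=\Theta(c)$ defines an $a$-Lipschitz mapping on $Y(D)$. Extend it by Lemma 1.3 and compose with $\mathrm{Proj}_D$ to obtain an $a$-Lipschitz $m:H\to D$. If $u$ solved (1.2), then $c=m(u)\in D$ would satisfy $u=Y(c)$. This would give $c=\Theta(c)$, which is impossible.

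(iii) Here $s_K(\nu)=\langle S^{-1}\nu,\nu\rangle^{1/2}$. Its Hessian at any $\bar\nu\ne0$ differs from a positive multiple of $S^{-1}$ by an operator of rank one. So $\omega(P)=\omega(S)=\omega(K)$ by Lemma 1.7, and (ii) applies. ∎

Part (iii) also shows that (2.7) is sharp. Take $h(z)=(\langle Sz,z\rangle-1)/2$, where the spectrum of $S$ consists of the eigenvalues $1-k$ and $1+k$, each of infinite multiplicity.

**Remark 2.1-** If $\arcsin a+\arcsin\theta<\pi/2$, that is, $a^2+\theta^2<1$, the existence assertion of Corollary 2.1 also holds for unbounded $K$. This range contains that of [16].

To see this, fix $\bar u$ with $G(\bar u)\in K$, which is possible because $I-G$ is a contraction. Solve the problem with $K$ replaced by its intersection with a ball centred at $G(\bar u)$. Apply the identity

$$2\langle w,z\rangle=\|u\|^2-\|u-z\|^2-\|u-w\|^2+\|z+w-u\|^2$$

to the differences in Lemma 1.5. For such a solution it gives

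$$0\ge\langle E(u,x,y),G(u)-G(\bar u)\rangle\ge\tfrac12(1-a^2-\theta^2)\|u-\bar u\|^2-C\|u-\bar u\|,$$

with $C$ independent of the radius. For a large radius the added constraint is therefore inactive.

Once the two angles add up to $\pi/2$, boundedness cannot be omitted (cf. [19, Theorem 3.6]). Take $H=\mathbb C$ and $K=\mathbb R$, so that $\omega(K)=0$. Let $G(u)=\cos\varphi\,e^{i\varphi}u$ and $F(u)=\cos\psi\,e^{-i\psi}u+1$, with $\varphi,\psi>0$ and $\varphi+\psi=\pi/2$. Then $\mathrm{Re}\,F(u)=1$ whenever $G(u)\in K$, so there is no solution.

**Remark 2.2-** For any $a,\theta\in(0,1)$ with $a^2+\theta^2>1$, convexity of the values cannot be omitted from Corollary 2.1. Let $K$ be the unit disc of $\mathbb R^2\subset\mathbb C^2=H$, so that $\omega(K)=0$.

We use a Lipschitz form of a classical fixed point free mapping (cf. [17]). For $z\in K$ with $\|z\|\le1/2$, let $\Theta(z)$ be the unit circle. Otherwise let $\Theta(z)$ be its closed arc with centre $-z/\|z\|$ and half-length $2\pi(1-\|z\|)$. Then $\Theta$ is Lipschitz and $z\notin\Theta(z)$.

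With $\varphi=\arcsin a$, take $g=I$, $G(u)=\cos\varphi\,e^{i\varphi}u$, $A=0$, $b=0$, $\rho=1$, $M(u)=\{u\}$, $N(x,y)=x-y$, and

$$T(u)=(1-t)z+t\,\Theta(z),\qquad z=\mathrm{Proj}_KG(u).$$

Since $\theta>\cos\varphi$, the mapping $T$ is $\theta$-Lipschitz for small $t>0$. So (L) holds with the given $a,\theta$. At a solution we would have $z=G(u)$ and $\mathrm{Re}\,u=z$, hence $\langle z-y,v-z\rangle\ge0$ for all $v\in K$. The choice $v=y$ gives $y=z$, that is, $z\in\Theta(z)$, a contradiction.

**Remark 2.3-** The theorems do not assert uniqueness, and they leave open the case of equality in the angle conditions. For an arbitrary bounded $K$, the threshold in (2.5) is exact for existence together with compactness of the solution set. For existence alone, we have proved it exact for ellipsoids and for the sets in Theorem 2.3(ii) with $\omega(P)=\omega(K)$.

## REFERENCES

1. K. J. Arrow, L. Hurwicz and H. Uzawa, Studies in Linear and Non-Linear Programming; Stanford University Press, Stanford, 1958.
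2. C. Baiocchi and A. Capelo, Variational and Quasivariational Inequalities; Wiley, New York, 1984.
3. H. H. Bauschke and P. L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd ed.; Springer, Cham, 2017.
4. F. E. Browder, Fixed point theory and nonlinear problems; Bull. Amer. Math. Soc. 9, 1-39, 1983.
5. C. Chen et al., The singular angle of nonlinear systems; arXiv:2109.01629, 2021.
6. K. Gustafson, The angle of an operator and positive operator products; Bull. Amer. Math. Soc. 74, 488-492, 1968.
7. M. Jardim, C. Sagastizábal and M. Solodov, Solving quasi-variational inequalities using the progressive decoupling of linkages; arXiv:2608.27694, 2026.
8. S. Kakutani, A generalization of Brouwer's fixed point theorem; Duke Math. J. 8, 457-459, 1941.
9. S. Kakutani, Topological properties of the unit sphere of a Hilbert space; Proc. Imp. Acad. Tokyo 19, 269-271, 1943.
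10. C. Kanzow and D. Steck, Quasi-variational inequalities in Banach spaces: theory and augmented Lagrangian methods; SIAM J. Optim. 29, 3174-3200, 2019.
11. P. Q. Khanh and L. B. Khiet, On the equilibria computation of set-valued Lur'e dynamical systems; arXiv:2505.15006, 2025.
12. D. Kinderlehrer and G. Stampacchia, An Introduction to Variational Inequalities and Their Applications; Academic Press, New York, 1980.
13. S. B. Nadler, Multi-valued contraction mappings; Pacific J. Math. 30, 475-488, 1969.
14. Yu. Nesterov and L. Scrimali, Solving strongly monotone variational and quasi-variational inequalities; Discrete Contin. Dyn. Syst. 31, 1383-1396, 2011.
15. M. A. Noor and W. Oettli, On general nonlinear complementarity problems and quasi-equilibria; Le Matematiche 49, 313-331, 1994.
16. Salahuddin, Projection methods for quasi-variational inequalities; Math. Comput. Appl. 9(2), 125-131, 2004.
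17. W. L. Strother, On an open question concerning fixed points; Proc. Amer. Math. Soc. 4, 988-993, 1953.
18. F. A. Valentine, A Lipschitz condition preserving extension for a vector function; Amer. J. Math. 67, 83-93, 1945.
19. G. Wachsmuth, Elliptic quasi-variational inequalities under a smallness assumption: uniqueness, differential stability and optimal control; Calc. Var. Partial Differential Equations 59, Paper 82, 2020 (numbering as in arXiv:1909.02934).
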